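\documentclass[11pt]{article}

\usepackage[text={6.5in,9in},centering]{geometry}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Nearly Constant Aggregation Rate in the Plane,\\ by a Counting Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many time slots does a sensor network need in order to use every link of a spanning tree once? For nodes in the plane, in the physical model with path-loss exponent $\alpha>2$, Halld\'orsson and Tonoyan proved that any orientation of a minimum spanning tree fits into $O(\log^*\Delta)$ slots with global power control, and into $O(\log\log\Delta)$ slots with a suitable oblivious power scheme. Here $\Delta$ is the ratio of the longest to the shortest link, and powers are assumed large enough to overcome the noise.

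We give a short, self-contained proof of both bounds. A pigeonhole argument limits the number of long links of the tree that can end in a given disk. This one count bounds both the number of colors used by a greedy algorithm and the interference within a color. With unrestricted global power control, the same proof also gives $O(\log^* n)$ slots for $n$ links, regardless of $\Delta$.
\end{abstract}

\section{Introduction}

A sensor network is usually asked for a summary of its readings, such as their sum or maximum. The summary can be formed along a spanning tree, with each node merging what it receives and forwarding a single packet. If the links of the tree can be divided into $q$ groups, each able to transmit simultaneously, then cycling through the groups delivers one summary every $q$ slots. The aggregation problem is to choose the tree, the transmission powers and the groups so that $q$ is small.

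Halld\'orsson and Tonoyan~\cite[Thm.~1]{HT17} showed that $q$ can be kept nearly constant for every placement of the nodes in the plane, in the physical model with path-loss exponent $\alpha>2$. A minimum spanning tree (MST), oriented in any way, needs $O(\log^*\Delta)$ slots if powers are chosen globally, and $O(\log\log\Delta)$ slots if the power of a link is a suitable function of its length. The parameter $\Delta$ is the ratio between the extreme link lengths.

Their proof has four stages, three of which are imported from other papers.
\begin{enumerate}
\item The MST satisfies a sparsity bound~\cite{HM12}.
\item A first-fit procedure splits it into $O(1)$ independent sets of an auxiliary graph $G_1$~\cite{HT17}.
\item The chromatic number of $G_1$ is compared with those of two denser conflict graphs~\cite{HT15a}.
\item For arbitrary sets of links, independent sets of the denser graphs are feasible. This takes one theorem for each power mode~\cite{HT15a,HT15b}, a power assignment of Kesselheim~\cite{K11}, and a reduction that removes the noise.
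\end{enumerate}

\paragraph*{Our Contribution}
We prove the whole theorem from first principles. The only property of the MST that we use is a count:
\begin{quote}
\emph{Only $O((1+\rho/t)^2)$ links of length at least $t$ have an endpoint in a given disk of radius $\rho$.}
\end{quote}
The count follows from the pigeonhole principle and one edge exchange. The simplification comes from applying it directly to the whole tree, for all $\rho$ and $t$, instead of first converting it into pairwise separation. With $\rho$ comparable to $t$, it bounds the number of greedy colors. Summed over growing $\rho$, it bounds the interference from one length class. Thus the graph $G_1$, the first-fit splitting, the comparison of chromatic numbers and the noise reduction are not needed, and each of the two feasibility theorems is replaced by summing a series. We keep Kesselheim's power assignment and include its proof.

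The proof also gives more. With global power control it ignores empty length classes, so $O(\log^* n)$ slots suffice for $n$ links. This closes the gap between $\Omega(\log^* n)$ and $O(\log n)$ that was left for the MST in~\cite[Sec.~4.2]{HT17}. To our knowledge, this bound is new.

\paragraph*{Related Work}
Moscibroda and Wattenhofer~\cite{MW06} began the worst-case study of the problem with a bound of $O(\log^4 n)$ slots for connectivity. Halld\'orsson and Mitra~\cite{HM12} reached $O(\log n)$ using the MST, and conjectured that a logarithmic number of slots is necessary. The count above is in substance theirs~\cite[Lemmas 4--6]{HM12}; they obtain it through a trigonometric estimate. We instead sort the links by direction, a device familiar from the analysis of geometric spanners~\cite{NS07}. Length classes and summation over annuli are standard tools, and the number of non-empty classes already appears as a parameter in~\cite{MW06,HM12}.

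The idea of greedily coloring a graph whose conflict radius grows slowly with the ratio of the lengths is due to Halld\'orsson and Tonoyan~\cite{HT15a}, as is the observation that iterating the radius function governs the number of colors. The radius and the range of exponents that we use for oblivious power come from~\cite{HT15b}. An extended account of that framework is given in~\cite{HT18}, which describes the feasibility theorems as its most technical part. The framework covers arbitrary link sets in doubling metrics, whereas we treat only the planar MST.

\paragraph*{Roadmap.}
Sec.~\ref{S:model} fixes the model. Sec.~\ref{S:protocol} states the theorem and contains its complete proof.

\section{Model and Problem}\label{S:model}

We use the model of~\cite{HT17}.

\paragraph*{Network and Links}
The nodes form a finite set $R$ of at least two points in the Euclidean plane. A link $i$ goes from a sender $s_i$ to a receiver $r_i$. We write $d_{ji}=|s_j-r_i|$, so that $l_i=d_{ii}$ is the length of $i$. The least distance between an endpoint of $i$ and an endpoint of $j$ is $d(i,j)$. In particular, $d_{ji}\ge d(i,j)$.

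Throughout, $S$ is the set of links of an arbitrarily oriented MST of $R$. Let $n=|S|$ and $\Delta=\max_{i,j\in S}l_i/l_j$. A \emph{length class} consists of the links of $S$ with length in $[t,2t)$, where the \emph{threshold} $t$ is an integer power of two. Let $g$ be the number of non-empty classes. With logarithms in base two,
\[
g\le\min\{n,\ 2+\log\Delta\}.
\]

\paragraph*{Feasibility}
Fix $\alpha>2$, $\beta>0$ and a noise level $N\ge0$. Given positive powers $P(i)$, a set $X$ of links is \emph{$P$-feasible} if
\begin{equation}\label{E:sinr}
\frac{P(i)}{l_i^\alpha}\ \ge\ \beta\Bigl(N+\sum_{j\in X\setminus\{i\}}\frac{P(j)}{d_{ji}^\alpha}\Bigr)\qquad\text{for all } i\in X.
\end{equation}
It is \emph{feasible} if it is $P$-feasible for some $P$.

\paragraph*{Power Assignments}
Under \emph{global power control}, any positive powers may be used. The \emph{oblivious scheme} $P_\tau$ sets $P_\tau(i)=C\,l_i^{\tau\alpha}$, with the same $C$ for all links. As in~\cite{HT17}, the network is \emph{interference limited}: for a constant $\epsilon>0$,
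\begin{equation}\label{E:noise}
P(i)\ge(1+\epsilon)\beta N l_i^\alpha\qquad\text{for all } i\in S.
\end{equation}
One can always achieve this by scaling all powers up, which preserves~\eqref{E:sinr}.

\paragraph*{Schedules}
A \emph{coloring schedule} of length $q$ is a partition of $S$ into $q$ sets, each feasible under the power mode in question. When the tree points toward the sink, repeating the schedule gives aggregation rate $1/q$.

As usual, $\log^*x$ is the number of times the logarithm must be applied to $x$ to reach a value of at most $1$. For bounded $x$, we read $O(\log^*x)$ and $O(\log\log x)$ as $O(1)$. Hidden constants depend only on $\alpha$, $\beta$, $\tau$ and $\epsilon$.

\section{Aggregation Protocol}\label{S:protocol}

The protocol declares two links to be in conflict when they are too close, and colors the links greedily from longest to shortest. The two power modes call for different meanings of ``too close''.

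\begin{theorem}\label{T:main}
Let $S$ be an arbitrarily oriented MST of a finite set of points in the plane, and let $\alpha>2$.
\begin{enumerate}[(a)]
\item With global power control, $S$ has a coloring schedule of length $O(\log^* g)$. This is both $O(\log^*\Delta)$ and $O(\log^* n)$.
\item For every fixed $\tau\in(2/\alpha,1)$, and any scheme $P_\tau$ satisfying~\eqref{E:noise}, $S$ has a coloring schedule of length $O(\log\log\Delta)$ under $P_\tau$.
\end{enumerate}
\end{theorem}

The bounds in terms of $\Delta$ give Theorem~1 of~\cite{HT17}. Scheduling the tree once toward a root and once away from it gives the following, contrary to the conjecture of~\cite{HM12}.

\begin{corollary}
For $\alpha>2$ and with global power control, any $n$ points in the plane can be strongly connected in $O(\log^* n)$ slots.
\end{corollary}

We first prove the count, then derive the coloring from it, and finally treat the two power modes.

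\subsection{Proof of the Key Lemma}

\begin{lemma}\label{L:count}
Let $i\in S$ and $\rho,t>0$. Among the links $j\in S$ of length at least $t$,
\begin{enumerate}[(a)]
\item only $O\bigl((1+\rho/t)^2\bigr)$ have $d(i,j)\le\rho$;
\item those with $d(i,j)>\rho$ satisfy $\sum_j d(i,j)^{-\alpha}=O\bigl(\rho^{-\alpha}(1+\rho/t)^2\bigr)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write the endpoints of each such link $j$ as $x_j$ and $y_j=x_j+l_ju_j$, where $u_j$ is a unit vector and $x_j$ is within distance $\rho$ of an endpoint of $i$. The points $x_j$ lie in $O((1+\rho/t)^2)$ squares of a grid of side $t/3$. Cut the unit circle into $13$ equal arcs. It suffices to show that no two links $j\ne k$ have $x_j,x_k$ in the same square and $u_j,u_k$ in the same arc.

Suppose that they do, with $l_j\ge l_k\ge t$. Then $|x_j-x_k|<t/2<l_j$ and $|u_j-u_k|<1/2$, so
\[
|y_j-y_k|\ \le\ |x_j-x_k|+(l_j-l_k)+l_k|u_j-u_k|\ <\ \frac t2+l_j-\frac{l_k}2\ \le\ l_j .
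\]
Deleting $j$ splits the tree into two components, and the walk $x_j,x_k,y_k,y_j$ leads from one to the other. Its middle step is the link $k$, which stays within a component. Hence its first or last step joins the two components. Both steps are shorter than $l_j$, contradicting the minimality of the tree.

(b) For $b=0,1,\dots$, part (a) shows that $O(4^b(1+\rho/t)^2)$ of the links have $2^b\rho<d(i,j)\le2^{b+1}\rho$. Each contributes at most $2^{-b\alpha}\rho^{-\alpha}$, and $\sum_b 2^{(2-\alpha)b}$ converges.
\end{proof}

\subsection{Greedy Coloring}

Let $L_1,\dots,L_m$ be length classes that cover $S$, with thresholds $t_1<\dots<t_m$. We are free to include or omit empty classes; in either case $t_{h+a}\ge2^at_h$. Given a positive non-decreasing function $f$ on $[0,\infty)$, we say that distinct links $j\in L_h$ and $i\in L_{h+a}$, where $a\ge0$, \emph{conflict} if
\[
d(i,j)\le f(a)\,t_h .
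\]

\begin{lemma}\label{L:color}
Let $K\ge1$, and let $0=a_0<a_1<\dots<a_q$ be reals such that $a_q\ge m$ and $f(a_{p+1})\le K2^{a_p}$ for all $p<q$. Then $S$ can be partitioned into $O(K^2q)$ conflict-free sets.
\end{lemma}

\begin{proof}
Go through the links from longest to shortest, giving each the first color not used by an earlier link that conflicts with it. Consider $j\in L_h$. An earlier conflicting link lies in some $L_{h+a}$ with $a_p\le a<a_{p+1}$. Its length is then at least $t=2^{a_p}t_h$, and its distance from $j$ is at most $f(a_{p+1})t_h\le Kt$. By Lemma~\ref{L:count}(a), there are $O(K^2)$ such links for each of the $q$ values of $p$.
\end{proof}

In both applications, $f$ contains a factor $\gamma\ge1$ that is eventually fixed as a large constant. The constants hidden in the interference estimates below do not depend on $\gamma$.

\subsection{Global Power Control}

The next lemma and its argument are due to Kesselheim~\cite[Thm.~3]{K11}. We give a condensed proof that includes the noise. Let $\eta=\min\{1,\ 1/(8\cdot3^\alpha\beta(1+\beta))\}$.

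\begin{lemma}\label{L:power}
A set $X$ of links with no shared endpoints is feasible if
\begin{equation}\label{E:short}
\sum_{j\in X\setminus\{i\}:\ l_j\le l_i}\frac{l_j^\alpha}{d(i,j)^\alpha}\le\eta\qquad\text{for all } i\in X.
\end{equation}
\end{lemma}

\begin{proof}
Number the links of $X$ from longest to shortest. Define $A_i$ and $P(i)$ recursively, and then $B_i$, by
\[
A_i=N+1+\sum_{k<i}\frac{P(k)}{d_{ki}^\alpha},\qquad P(i)=2\beta\,l_i^\alpha A_i,\qquad B_i=\sum_{j>i}\frac{P(j)}{d_{ji}^\alpha}.
\]
The signal of link $i$ is $2\beta A_i$, so~\eqref{E:sinr} follows if $B_i\le A_i$.

Let $j>\max\{i,k\}$, where $k=i$ is allowed. By~\eqref{E:short} we have $l_j\le d_{ji}$, and thus $d_{ki}\le d_{kj}+l_j+d_{ji}\le3\max\{d_{kj},d_{ji}\}$. Applying~\eqref{E:short} to $k$ and to $i$ gives
\[
\sum_{j>\max\{i,k\}}\frac{l_j^\alpha}{d_{kj}^\alpha d_{ji}^\alpha}
\ \le\ \frac{3^\alpha}{d_{ki}^\alpha}\sum_{j>\max\{i,k\}}\Bigl(\frac{l_j^\alpha}{d_{kj}^\alpha}+\frac{l_j^\alpha}{d_{ji}^\alpha}\Bigr)
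\ \le\ \frac{2\cdot3^\alpha\eta}{d_{ki}^\alpha}.
\]
Now substitute the definition of $P(j)$ into $B_i$:
\begin{align*}
B_i&=2\beta(N+1)\sum_{j>i}\frac{l_j^\alpha}{d_{ji}^\alpha}+2\beta\sum_{k\in X}P(k)\sum_{j>\max\{i,k\}}\frac{l_j^\alpha}{d_{kj}^\alpha d_{ji}^\alpha}\\
&\le4\cdot3^\alpha\beta\eta\,\Bigl(N+1+\sum_{k\in X}\frac{P(k)}{d_{ki}^\alpha}\Bigr)\ \le\ \frac{A_i+2\beta A_i+B_i}{2+2\beta}.
\end{align*}
This rearranges to $B_i\le A_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:main}(a)]
List only the non-empty classes, so that $m=g$, and take
\[
f(a)=\gamma(1+a)^c,\qquad\text{where } c=\frac{\alpha}{\alpha-2}>1 .
\]

\emph{Feasibility.} Let $X$ be conflict-free, $i\in X\cap L_h$ and $0\le a<h$. The links of $X\setminus\{i\}$ in $L_{h-a}$ have lengths in $[t,2t)$ for $t=t_{h-a}$, and are farther than $\rho=f(a)t\ge t$ from $i$. By Lemma~\ref{L:count}(b), their contribution to the sum in~\eqref{E:short} is
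\[
O\bigl(t^\alpha\rho^{-\alpha}(\rho/t)^2\bigr)=O\bigl(f(a)^{2-\alpha}\bigr)=O\bigl(\gamma^{2-\alpha}(1+a)^{-\alpha}\bigr).
\]
The total over all $a$ is $O(\gamma^{2-\alpha})$, which is at most $\eta$ for a large enough constant $\gamma$. By Lemma~\ref{L:power}, $X$ is feasible.

\emph{Number of colors.} Let $T_0=0$, $T_{p+1}=2^{T_p}$ and $a_p=cT_p$. Then
\[
f(a_{p+1})=\gamma\bigl(1+c2^{T_p}\bigr)^c\le\gamma(1+c)^c\,2^{a_p},
\]
and $a_q\ge T_q\ge g$ for $q=1+\log^*g$. Lemma~\ref{L:color} gives $O(\log^*g)$ colors.
\end{proof}

\textit{Remark.} It is shown in~\cite{HT15a} that conflict graphs admit no comparable guarantee in terms of $n$. That result concerns rules that look only at the two links involved. Our rule also depends on how many non-empty classes lie between them, so there is no contradiction.

\subsection{Oblivious Power Schemes}

\begin{proof}[Proof of Theorem~\ref{T:main}(b)]
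Since $2/\alpha<\tau<1$, we can fix $\delta\in(0,1)$ so close to $1$ that
\[
\lambda=(\delta-\tau)\alpha\qquad\text{and}\qquad\mu=\tau\alpha-2-(1-\delta)\alpha
\]
are both positive. List all classes from the first non-empty one to the last, so that $t_{h+a}=2^at_h$ and $m\le2+\log\Delta$. Take $f(a)=\gamma2^{\delta a}$.

\emph{Feasibility.} Let $X$ be conflict-free and $i\in X\cap L_h$. Dividing~\eqref{E:sinr} by the signal of $i$ and using~\eqref{E:noise}, we see that it suffices to show
\begin{equation}\label{E:obl}
\sum_{j\in X\setminus\{i\}}\frac{l_j^{\tau\alpha}\,l_i^{(1-\tau)\alpha}}{d(i,j)^\alpha}\le\frac{\epsilon}{(1+\epsilon)\beta}.
\end{equation}
The sum is invariant under scaling, so we measure lengths in units of $t_h$. Then $l_i<2$, and the class with threshold $t$ has numerators $O(t^{\tau\alpha})$. We apply Lemma~\ref{L:count}(b) to the links of $X\setminus\{i\}$ in that class.
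\begin{itemize}
\item If $t\ge1$, they are farther than $\rho=\gamma t^\delta$ from $i$, and $1+\rho/t\le2\gamma$. Their contribution is $O(t^{\tau\alpha}\rho^{-\alpha}\gamma^2)=O(\gamma^{2-\alpha}t^{-\lambda})$.
\item If $t<1$, they are farther than $\rho=\gamma t^{1-\delta}$ from $i$, and $1+\rho/t\le2\gamma/t$. Their contribution is $O(t^{\tau\alpha}\rho^{-\alpha}\gamma^2t^{-2})=O(\gamma^{2-\alpha}t^{\mu})$.
\end{itemize}
As $t$ ranges over the powers of two, these bounds form two convergent geometric series. The total is $O(\gamma^{2-\alpha})$, so~\eqref{E:obl} holds for a large enough constant $\gamma$.

\emph{Number of colors.} Let $a_p=\delta^{-p}-1$. Then $\delta a_{p+1}\le a_p+1$, so $f(a_{p+1})\le2\gamma\,2^{a_p}$. Also $a_q\ge m$ for $q=\lceil\log_{1/\delta}(m+1)\rceil$. Lemma~\ref{L:color} gives $O(\log\log\Delta)$ colors.
\end{proof}

\section{Conclusion}

Both scheduling bounds for the planar MST follow from counting the long links that end in a disk. Minimality of the tree was used only for Lemma~\ref{L:count}(a), so the bounds hold for any set of links in the plane that satisfies this count.

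The examples of~\cite[Sec.~4]{HT17} show that neither bound can be improved for the MST. Our argument does not decide whether, with global power control, some other spanning tree can always be scheduled in a constant number of slots.

\end{document}
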